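# Local-to-Global Discovery of Faithful Bayesian Networks from Neighborhood Samples Is NTRU-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-to-global algorithms learn a Bayesian network by examining small sets of variables and combining the results. We ask how small these sets can be if the combination must take polynomial time. We consider faithful networks with bounded degrees and state spaces, in which every arc and v-structure has inverse polynomial strength. The learner draws independent records, each restricted to a chosen set of variables, and may process them in any way. Suppose that it knows the true skeleton and can observe any node together with all its neighbors. Then polynomially many records determine the Markov equivalence class. We prove that finding the class, or the Markov blanket of a given target, is nevertheless at least as hard as recovering NTRU keys in the worst case, already with two parents per node. For every $k\ge2$, the same holds for networks with at most $k$ parents per node and a learner that observes any $k+1$ variables at a time. In both settings, one more variable per record gives a polynomial-time algorithm.

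## 1 INTRODUCTION

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each node. Finding the best DAG for a data set is NP-hard (Chickering, 1996), and large networks are therefore often learned in pieces. One first studies each variable together with a few others and then assembles the local results into a global structure.

Niinimäki and Parviainen (2012) proposed two ways to do this. Their algorithm SLL+C learns the neighbors and the spouses of every node and orients the arcs from the resulting v-structures. Their algorithm SLL+G skips the spouses, which are often the more expensive part, and searches for a high-scoring DAG among the neighbors. The MMHC algorithm of Tsamardinos et al. (2006) follows the second plan as well. This plan came without a correctness guarantee, although it has a natural justification. Each conditional distribution of the true network involves only a node and some of its neighbors. Hence the neighborhood marginals determine the whole distribution, and it might seem that only a better assembly procedure is missing.

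We show that, under a cryptographic assumption, no efficient procedure exists. We give the learner the true skeleton and independent raw records from the neighborhood of any node it likes. It is not tied to a score, a test or a search strategy. The network is faithful, has bounded degrees and state spaces, and has no arc or v-structure of less than inverse polynomial strength. If such a learner can find the Markov equivalence class in polynomial time, then every NTRU key of the form defined in Section 2.3 can be recovered in polynomial time. We prove the same for learners that observe any $k+1$ variables at a time, where $k\ge2$ bounds the number of parents. For $k=1$, pairs of variables are what the algorithm of Chow and Liu (1968) uses. Both of our bounds are tight, since standard independence tests succeed with one more variable.

Earlier hardness results for structure learning do not reach this setting. Ordyniak and Szeider (2013) treat searches restricted to a given graph, but with arbitrary scores. Chickering et al. (2004) prove NP-hardness in the large-sample limit using hidden variables. They point out that faithful networks with boundedly many parents are easy to learn from independence tests. Nandy et al. (2018) show that particular greedy searches within the true skeleton are inconsistent, and they restore consistency by permitting certain further arcs. Kuipers et al. (2022) permit one parent from outside the search space.

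The closest results in spirit are those of Bresler et al. (2014) and Montanari (2015). They show that reducing data to sufficient statistics can make parameter estimation hard in undirected models. Their arguments use the hardness of approximating partition functions, which has no counterpart in a Bayesian network.

The main difficulty in our setting is that the learner sees every conditional probability table. A reduction therefore cannot hide a secret in the parameters. We construct a network whose only secret is its structure. The network reads an NTRU key off that structure, derives a proof that the key is unique, and uses the proof to make the structure locally invisible.

Several ingredients come from elsewhere. Section 4.2 constructs a storage code in the sense of Mazumdar (2015) that meets the acyclic bound of Bar-Yossef et al. (2011). Its certificates are read-once algebraic proofs like those of Forbes et al. (2016), handled by the linear algebra of Raz and Shpilka (2005). Krajíček and Pudlák (1998) connected proofs of uniqueness with cryptographic hardness. The use of secure computation to hide the wires of a circuit is due to Ishai et al. (2003).

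## 2 PRELIMINARIES

### 2.1 BAYESIAN NETWORKS

Let $N$ be a set of $n$ discrete variables with joint distribution $p$. For a DAG $A$ on $N$, we write $A_v$ for the parents of $v$. A *v-structure* $(x,v,y)$ consists of a node $v$ and two non-adjacent parents $x$ and $y$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). The *Markov blanket* of a node consists of its neighbors and the other parents of its children. A DAG is a *perfect map* of $p$ if its d-separations are exactly the conditional independencies of $p$.

We write $H$ for entropy and $I$ for mutual information, both in bits. Put
$$\operatorname{div}(A)=\sum_{v\in N}H(v\mid A_v)-H(N).$$
For any topological order of $A$, this equals the sum over $v$ of the information between $v$ and its predecessors given $A_v$. Thus $\operatorname{div}(A)\ge0$, with equality for a perfect map. Moreover,
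$$\operatorname{div}(A)\ge I(x;y\mid A_x)\quad\text{if } y\notin A_x \text{ is a non-descendant of } x. \tag{1}$$

With finitely many records, faithfulness is useful only together with a margin. Ours is a variant of restricted strong faithfulness (Uhler et al., 2013) that concerns only arcs and v-structures.

**Definition 1.** *A pair $(G,p)$ is $(k,\Delta)$-regular if the following hold.*

1. *Every node of the DAG $G$ has at most $k$ parents, at most $\Delta$ neighbors and at most $\Delta$ states.*
2. *The distribution $p$ is strictly positive and $G$ is a perfect map of it.*
3. *For every $S\subseteq N\setminus\{x,y\}$ with $|S|\le k$, we have $I(x;y\mid S)\ge1/n$ if $x$ and $y$ are adjacent, or if $G$ has a v-structure $(x,v,y)$ with $v\in S$.*

Throughout, $k$ and $\Delta$ are constants.

### 2.2 LOCAL ACCESS TO DATA

A learner is given the variables and their state spaces. It repeatedly chooses a *window* $Z\subseteq N$ and receives the values of $Z$ in a fresh sample from $p$. This is the restricted-attention model of Ben-David and Dichterman (1998). We consider two kinds of learners.

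- A *neighborhood learner* is also given the skeleton of $G$. A window consists of a node and all its neighbors.
- A *size-$w$ learner* may choose any window with at most $w$ nodes.

A learner *succeeds* if it returns the Markov equivalence class of $G$ with probability at least $2/3$.

Windows have boundedly many states. Hence polynomially many records estimate all their marginals and entropies to any prescribed inverse polynomial accuracy. In particular, our lower bounds apply to algorithms that receive these marginals with adversarial errors of size $n^{-c}$, for any constant $c$.

### 2.3 CRYPTOGRAPHIC TOOLS

An *NTRU instance* consists of an integer $d$, a prime $q$ with $6d+2<q\le d^2$, and an invertible element $h$ of $\mathbb F_q[X]/(X^d+1)$. It is promised that
$$h\,(1+3f^*)=g^*$$
for some polynomials $f^*,g^*$ of degree less than $d$ with coefficients in $O=\{-1,0,1\}$. The pair $(f^*,g^*)$ is the *key*. Up to scaling $h$, this is a standard form of key recovery for the cryptosystem of Hoffstein et al. (1998); see also Stehlé and Steinfeld (2011). We need only worst-case hardness.

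**Assumption 2.** *No randomized polynomial-time algorithm finds the key of every NTRU instance with probability at least $2/3$.*

A *sharing* of a bit among $w$ parties is a uniformly random list of $w$ bits, the *shares*, whose sum modulo 2 is that bit. Strings are shared bit by bit. The *view* of a party consists of its inputs, its random bits and the messages it receives. We use the following theorem on perfectly private computation (Ben-Or et al., 1988). Asharov and Lindell (2017) give a full proof, and Goldreich (2004, Chapter 7) gives the extension to randomized outputs.

**Theorem 3.** *Fix $w>2t$. From a Boolean circuit one can construct, in polynomial time, a protocol for $w$ parties and a polynomial-time simulator with the following properties.*

1. *The parties start with shares of the input. For every choice of these shares, they end with a fresh sharing of the output.*
2. *Let $\Pi$ be a set of at most $t$ parties. Given all input and output shares, the joint view of $\Pi$ has exactly the distribution that the simulator produces from the input and output shares of $\Pi$.*

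## 3 FROM LOCAL TO GLOBAL

We first record two upper bounds, which follow from standard arguments. The first says that the windows contain enough information.

**Proposition 4.** *There are a neighborhood learner and a size-$(k+1)$ learner that succeed on all $(k,\Delta)$-regular networks with polynomially many records and unrestricted running time.*

*Proof.* Consider the DAGs with at most $k$ parents per node. For the neighborhood learner, consider only those with the given skeleton. Estimate every term $H(v\mid A_v)$ to within $1/(8n^2)$. Keep the DAGs whose estimated sum is within $1/(2n)$ of the smallest one. Among them, choose $A$ with the fewest arcs and, subject to this, the fewest v-structures.

The DAG $G$ is kept, and every kept DAG has $\operatorname{div}<1/n$. By (1) and the margin, every kept DAG contains the skeleton of $G$. So $A$ has exactly that skeleton.

Suppose that a v-structure $(x,v,y)$ of $G$ is missing from $A$. We may assume that $y$ is a non-descendant of $x$ in $A$. Then $A_x$ d-separates $x$ and $y$ in $A$, so it contains $v$. Now (1) contradicts the margin. Thus $A$ has all v-structures of $G$, and by its choice it has no others. □

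The second bound uses the tests of Spirtes et al. (2000).

**Proposition 5.** *Some polynomial-time size-$(k+2)$ learner succeeds on all $(k,\Delta)$-regular networks. So does some polynomial-time neighborhood learner, if it may add to each window one node at distance two from its center.*

*Proof.* Non-adjacent nodes $x$ and $y$ are independent given $G_x$ or given $G_y$. If they have a common neighbor $v$ and $(x,v,y)$ is not a v-structure, this separating set contains $v$. Conversely, the margin gives $I(x;y\mid S)\ge1/n$ for all $S$ with $|S|\le k$ when $x$ and $y$ are adjacent. For a v-structure $(x,v,y)$, it gives the same bound for all such $S$ that contain $v$. Testing at the threshold $1/(2n)$ therefore finds the skeleton and the v-structures. If the skeleton is known, it suffices to take $S$ among the neighbors of $x$ or among those of $y$. □

Our main result is that the extra node cannot be spared.

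**Theorem 6.** *Suppose that Assumption 2 holds.*

1. *There is a constant $\Delta$ such that no polynomial-time neighborhood learner succeeds on all $(2,\Delta)$-regular networks.*
2. *For every $k\ge2$ there is a constant $\Delta$ such that no polynomial-time size-$(k+1)$ learner succeeds on all $(k,\Delta)$-regular networks.*

*Both statements remain true if the learner only has to return the Markov blanket of a given target node.*

## 4 THE REDUCTION

Fix an NTRU instance with $d$ large, and write its key as a vector $x^*\in O^{2d}$. An object is *public* if it can be computed from the instance in polynomial time. A quantity is *negligible* if it is at most $2^{-d}$ times a polynomial in $d$. We will construct a regular network whose structure reveals $x^*$, together with a public sampler for its windows.

### 4.1 THE KEY CERTIFIES ITS OWN UNIQUENESS

Let $x=(f,g)$ range over $O^{2d}$. Let $\Lambda_1,\dots,\Lambda_d$ be the coefficients of $h(1+3f)-g$. They are public affine forms in $x$ over $\mathbb F_q$, and they vanish at $x^*$. Let $L_1,\dots,L_d$ be the coefficients of $(1+3f^*)(h(1+3f)-g)$. Each $L_j$ is a linear combination of the $\Lambda_r$. We call the coordinates $x_i$, the $\Lambda_r$ and the $L_j$ the *listed forms*.

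For $1\le\tau\le2d+1$, let $\mathcal F_\tau$ be the $\mathbb F_q$-span of all functions of $x_\tau,\dots,x_{2d}$ that arise from a function of four listed forms by fixing $x_1,\dots,x_{\tau-1}$. These spaces contain the constants. For $\varphi\in\mathcal F_\tau$ and $o\in O$, fixing $x_\tau=o$ gives a function $\varphi|_o\in\mathcal F_{\tau+1}$.

The space $\mathcal F_\tau$ is spanned by at most $(4dq)^4$ indicators, each prescribing the values of the remaining parts of four forms. Restrictions of such indicators are again such indicators, and $\varphi$ is determined by its three restrictions. Hence, given $x^*$, Gaussian elimination from $\tau=2d+1$ downwards computes bases and restriction maps in polynomial time.

Let $T_i$ be the indicator function of $x_i\ne x_i^*$.

**Lemma 7.** *For each $i$ we have $T_i=\sum_r\varphi_{i,r}$, where $\varphi_{i,r}\in\mathcal F_1$ vanishes wherever $\Lambda_r=0$. These functions can be computed from $x^*$ in polynomial time.*

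*Proof.* Modulo $q$, the $L_j$ are the coefficients of
$$(g^*-g)+3(g^*f-f^*g).$$
Computed over the integers modulo $X^d+1$, these coefficients have absolute value at most $6d+2<q$. If $g_j\ne g_j^*$, the $j$th one is not divisible by 3, and so $L_j\ne0$ in $\mathbb F_q$. Therefore
$$g_j-g_j^*=(g_j-g_j^*)\,L_j^{q-1}$$
on all of $O^{2d}$.

Since $3h$ is invertible, $x_i-x_i^*$ is a linear combination of the $\Lambda_r$ and the $g_j-g_j^*$. Multiply this combination by $\psi=(x_i-x_i^*)^{q-2}$, and expand one factor $L_j$ in terms of the $\Lambda_r$. This writes $T_i$ as a linear combination of the functions
$$\psi\Lambda_r\qquad\text{and}\qquad\psi\,(g_j-g_j^*)\,L_j^{q-2}\Lambda_r.$$
Each depends on at most four listed forms. Grouping the terms by $r$ proves the claim. □

### 4.2 A CODE WITH SPARE CAPACITY

We evaluate each $\Lambda_r$ one coordinate at a time. A *state* at level $\tau$ is a triple $\nu=(r,\tau,s)$, where $s\in\mathbb F_q$ is a partial sum. The *start state* of $\Lambda_r$ has level 1 and holds the constant term. The successor $\nu^o$ has level $\tau+1$ and adds $o$ times the coefficient of $x_\tau$. States at level $2d+1$ are *final*, and they *accept* if $s=0$.

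A *cell* is either a non-final state or an index $\tau\le2d$, whose level is $\tau$. We define a public directed graph $\Gamma$ with three vertices $(\kappa,o)$, $o\in O$, for every cell $\kappa$. If $\kappa$ has level $\tau$, the in-neighbors of $(\kappa,o)$ are as follows.

1. The other two vertices of $\kappa$.
2. If $\kappa$ is the index $\tau$: the vertices $(\nu,o')$ with $\nu$ at level $\tau$ and $o'\ne o$. In addition, all vertices of the index $\tau+1$ if $\tau<2d$, and all vertices of the start states if $\tau=2d$.
3. If $\kappa$ is a state $\nu$: the vertices $(\tau,o')$ with $o'\ne o$. In addition, all vertices of $\nu^o$ if it is not final, and all vertices of the start states if it is final and does not accept.

The vertex $(\kappa,o)$ is *active* if $o=x^*_\tau$, and *inactive* otherwise.

**Lemma 8.** *The active vertices induce an acyclic subgraph of $\Gamma$.*

*Proof.* Consider the active vertex of a state. Its active in-neighbors belong to its successor under $x^*$, or to the start states if that successor is final and does not accept. The computations that begin in start states all accept. We can therefore list first the states on these computations, then the remaining states, and then the indices, each group by decreasing level. This order is topological. □

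We now place symbols on the vertices so that the inactive ones can be recovered, even though the active ones carry less information.

**Lemma 9.** *There is a public integer $K\ge4d$, polynomial in $d$, and a linear code computable from $x^*$ in polynomial time, with the following properties.*

1. *Inactive vertices have symbols in $\mathbb F_q^K$. Every assignment of these symbols extends to exactly one codeword.*
2. *Active vertices have symbols in $\mathbb F_q^{K-4d}$.*
3. *In a codeword, every symbol is a fixed linear function of the symbols of its in-neighbors.*

*Proof.* We take a direct sum of smaller codes. In each of them the inactive symbols are free, and the two inactive symbols of a cell have the same dimension. The *surplus* of a cell is this dimension minus the dimension of the range of its active symbol.

*A code for each index $i$.* The symbol of $(\tau,o)$ is a linear functional $\sigma_{\tau,o}$ on $\mathcal F_{\tau+1}$. Choose the inactive ones freely and put
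$$\zeta=\sum_{o\ne x_i^*}\sigma_{i,o}(1).$$
Let $z_{2d+1}$ be the functional on the constants with $z_{2d+1}(1)=\zeta$. For $\tau=2d,\dots,1$, define the active symbol and a functional $z_\tau$ on $\mathcal F_\tau$ by
$$\sum_o\sigma_{\tau,o}=z_{\tau+1},\qquad z_\tau(\varphi)=\sum_o\sigma_{\tau,o}(\varphi|_o).$$
For every $o$, these equations give
$$z_\tau(\varphi)=z_{\tau+1}(\varphi|_o)+\sum_{o'\ne o}\sigma_{\tau,o'}(\varphi|_{o'}-\varphi|_o). \tag{2}$$
If $\varphi$ does not depend on $x_\tau$, then $z_\tau(\varphi)=z_{\tau+1}(\varphi)$. It follows that $z_\tau(1)=\zeta$ for all $\tau$, and hence
$$\sigma_{i,x_i^*}(1)=0,\qquad z_1(T_i)=z_i(T_i)=\zeta. \tag{3}$$

For a state $\nu$ at level $\tau$, let $\mathcal I_\nu\subseteq\mathcal F_\tau$ consist of the functions that vanish on all suffixes accepted from $\nu$. A function $\varphi$ lies in $\mathcal I_\nu$ exactly when $\varphi|_o\in\mathcal I_{\nu^o}$ for all $o$, so these subspaces are computable. Let $z_\nu$ be the restriction of $z_\tau$ to $\mathcal I_\nu$. The three symbols of a non-final state $\nu$ are functionals on $\mathcal I_\nu$ with sum $z_\nu$, and the inactive ones are free.

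We check property 3. By Lemma 7 and (3), we have $\zeta=\sum_r z_1(\varphi_{i,r})$, so the symbols of the start states determine $\zeta$. Consequently the in-neighbors of $(\tau,o)$ determine $z_{\tau+1}$, and with it $\sigma_{\tau,o}$.

The in-neighbors of $(\nu,o)$ determine $z_{\nu^o}$. Indeed, this functional is the sum of three available symbols if $\nu^o$ is not final. It is zero if $\nu^o$ accepts, and it is given by $\zeta$ otherwise. By (2) the in-neighbors then determine $z_\nu$, and with it the symbol of $(\nu,o)$.

Every cell has nonnegative surplus. By the first equation of (3), the index $i$ has surplus at least 1.

*A code for each non-final state $\nu$.* Let $\tau$ be its level. Give one free field element to each inactive vertex of $\nu$, and store both elements in $(\tau,x^*_\tau)$. The graph has the required arcs in both directions. The surplus is 1 at $\nu$, $-2$ at $\tau$, and 0 elsewhere.

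*The sum.* Each level has $dq$ states. Take one copy of every state code and $2dq+1$ copies of every index code. Every cell then has surplus at least 1. Repeating the whole code $4d$ times raises this to $4d$.

All dimensions are bounded by a public polynomial $K$. To make each inactive dimension exactly $K$, append to the cell triples of field elements that sum to zero. This preserves the surplus and property 3. □

### 4.3 READING THE KEY FROM THE STRUCTURE

The recovery maps of Lemma 9 depend on the key, so they cannot be written into probability tables that the learner sees. We replace them by public rules.

For every index $\tau$ and every $o\in O$, add a *beacon* to $\Gamma$. It is active if $o=x^*_\tau$. Its in-neighbors are the two vertices $(\tau,o')$ with $o'\ne o$, and it is an in-neighbor of every cell vertex. An active beacon has only inactive in-neighbors, so Lemma 8 still holds.

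Each cell vertex has a *word* of $B=\lfloor K\log_2q\rfloor$ bits, and each beacon has a word of $2d$ bits. Every position of a word has a uniform *pad* bit and is *flagged* with probability $\delta=1/B$, all independently. The *message* of a vertex is read by adding the pad to the word, deleting the flagged positions, and truncating to $d$ bits fewer than the word length.

A *rule* for a vertex is a circuit that reads the words, pads and flags of its in-neighbors. It either reports "active" and outputs a message, or reports "inactive" and outputs a word. Consider the following process.

1. The inactive words are drawn uniformly and independently.
2. The active vertices are visited in topological order. The unflagged positions of each are set to the message from its rule, extended by zeros, plus the pad. The flagged positions are arbitrary.
3. The rules of the inactive vertices are evaluated.

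**Lemma 10.** *There are public rules such that, except with negligible probability, every rule reports the correct status and every inactive rule outputs the word of its own vertex.*

*Proof.* Say that a vertex *looks active* if its message begins with $d$ zeros. A word has $d$ or more flags with probability at most $1/d!$. Given fewer flags, an inactive vertex looks active with probability $2^{-d}$. Assume that neither event occurs anywhere.

We use the following encoding. The word of an inactive cell vertex, read as an integer in base $q$, is its symbol in Lemma 9. Every active message begins with $d$ zeros. The active vertex of an index then lists the words of the two inactive beacons of its level. Finally, every active cell vertex lists its symbol. The message fits, because
$$5d+\lceil(K-4d)\log_2q\rceil\le B-d.$$

A beacon reports "active" and sends zeros if neither of its in-neighbors looks active. Otherwise it reports "inactive" and outputs the word listed for it in the message of that in-neighbor.

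A cell vertex first reads a candidate key from the beacons that look active. From this key it computes its own status and the code of Lemma 9. It then decodes the symbols of its in-neighbors, applies its recovery map, and encodes the result. Malformed inputs give a default output. These are polynomial-time computations from the instance and the inputs, so the circuits are public.

The active beacons come first and see only inactive words. Thus they report correctly, and every cell vertex reads the true key. By induction along the topological order, all active symbols agree with the codeword determined by the inactive words. Lemma 9 then shows that each inactive cell vertex recovers its word. Each inactive beacon finds its word in the message of the active vertex of its index. □

### 4.4 PORTS THAT CONCEAL THEIR STATUS

Each position of each word is realized by a small piece of network called a *port*. A port has the status of its vertex. We identify bits with signs $\pm1$. We write $\varepsilon_\rho$ for a sign with mean $\rho$, drawn afresh at each occurrence.

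A port has *carriers* $c_1,\dots,c_k$, a node $a$ whose parents are the carriers, a source $b$, and a child $v$ of $b$. There are two types, one for each part of Theorem 6.

- **Type I** has $k=2$ and a further node $u$, which is a child of $a$. The nodes $u$ and $v$ are adjacent. Their arc is $u\to v$ in an active port and $v\to u$ in an inactive one.
- **Type II** has the arc $a\to v$ if the port is active, and no such arc otherwise.

The source $b$ draws the flag $F$ of the position and a uniform sign. The carriers hold a sharing of a three-bit string $C$, which consists of $F$, a sign $c$ and an auxiliary bit. Each of $a,u,v$ holds $F$ and a sign. Inside products, the name of a node denotes its sign. The sign of $v$ is the bit of the word.

If $F=0$, the auxiliary bit is fixed, and $c,a,u,v$ all equal one uniform sign that is independent of $b$. In an active port this sign is drawn as $c$ and copied forward. In an inactive port it is drawn at $v$, supplied as $c$, and copied to $a$ and $u$.

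If $F=1$, we set $a=c\,\varepsilon_{1/2}$ and use the table below. In type I the auxiliary bit is a uniform selector $s\in\{1,2\}$, which $a$ also stores. In type II it is a sign $e=b\,\varepsilon_{1/2}$, which $a$ does not store.

| | Active | Inactive ($v$ is drawn uniformly) |
|---|---|---|
| I, $s=1$ | $c$ uniform, $u=a\varepsilon_{1/2}$, $v=ub\,\varepsilon_{1/8}$ | $c=vb\,\varepsilon_{7/8}$, $u=a\varepsilon_{1/2}$ |
| I, $s=2$ | $c=b$, $u$ uniform, $v=ub\,\varepsilon_{1/8}$ | $c=b$, $u=av\,\varepsilon_{1/16}$ |
| II | $c$ uniform, $v=ab\,\varepsilon_{1/8}$ | $c=vy$, where the sign $y$ has mean $(5b-2e)/16$ given $b,e,v$ |

Each of $a,u,v$ is generated from its parents alone. We call the resulting distributions of $(C,a,u,v,b)$, with $u$ omitted in type II, the *active law* and the *inactive law*.

**Lemma 11.** *The active and inactive laws have the following properties.*

1. *In type I they agree on $(a,u,v)$, on $(b,u,v)$ and on $(C,a,u)$. In type II they agree on $(a,b,v)$, $(C,a)$, $(C,b)$ and $(C,v)$.*
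2. *Each of the following is at least an absolute positive constant times $\delta$:*
   - *$I(u;b\mid v)$ and $I(u;b\mid v,a)$ under the active law of type I;*
   - *$I(a;v\mid u)$ and $I(a;v\mid u,b)$ under the inactive law of type I;*
   - *$I(a;b\mid v)$, $I(a;v)$, $I(a;v\mid b)$ and $I(a;v\mid C)$ under the active law of type II.*

*Proof.* The two laws coincide when $F=0$, so for the first claim let $F=1$.

Consider type I. Given $s=1$, both laws make $c,a,u$ a chain with successive correlations $1/2$. Under both, $v$ is uniform and independent of this chain, because $b$ is uniform. Given $s=2$, both laws make $u$ uniform and independent of $(c,a)$. Under both, the signs $a,u,v$ are then uniform and pairwise independent, with $\mathbb E[auv]=1/16$.

The tuple $(b,u,v)$ does not contain $s$. Its signs are uniform and pairwise independent under both laws. The mean of their product is $1/8$ under the active law and
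$$\tfrac12\cdot\tfrac7{32}+\tfrac12\cdot\tfrac1{32}=\tfrac18$$
under the inactive law.

Consider type II. Under both laws $c$ is uniform and independent of $(b,e)$, which settles $(C,a)$ and $(C,b)$. Each of the triples $(a,b,v)$ and $(e,c,v)$ consists of uniform, pairwise independent signs. Under the active law their products have means $1/8$ and $1/32$. Under the inactive law the means are $\mathbb E[yb]/2=1/8$ and $\mathbb E[ye]=1/32$.

For the second claim, note that every variable involved holds $F$. By the chain rule, conditioning on $F$ cannot increase any of the listed quantities. The event $F=0$ contributes $1-\delta$ to $I(a;v)$ and to $I(a;v\mid b)$ in type II.

For the other quantities, their values given $F=1$ are absolute constants, so it suffices to show that they are positive. Suppose that two signs are independent and nonconstant, and that the conditional mean of a third sign is $\rho$ times their product, where $0<\rho<1$. Then the first two are dependent given the third. This applies to:

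- $u,b$ with third sign $v$ under the active law of type I, with or without conditioning on $a$;
- $a,v$ with third sign $u$ under the inactive law of type I, given $s=2$, with or without conditioning on $b$ (we may condition on $s$ because $a$ stores it);
- $a,b$ with third sign $v$ under the active law of type II.

Finally, under the active law of type II the sign $a$ is nonconstant given $C$, and $\mathbb E[v\mid a,C]=ae/16$. Hence $I(a;v\mid C,F=1)>0$. □

### 4.5 CONSTRUCTING THE NETWORK

It remains to compute the strings $C$ without exposing them. We apply Theorem 3 with $w=8k$ and $t=k+2$.

Call the nodes $b$ and $v$ *dealers*. Each $b$ additionally holds a fresh sharing of its flag and sign, and each $v$ holds a fresh sharing of its sign. A dealer has $w$ further children, called *relays*, each of which copies the shares of one party. The *seed* consists of all pads and some private random bits for each port. Every party draws its own shares of the seed at uniform source nodes.

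Each vertex $j$ of $\Gamma$ has a *block*, which runs the protocol of Theorem 3 for the following public circuit. The circuit first evaluates the rule of $j$. It then computes $C$ for each port of $j$, according to the reported status and Section 4.4.

- In an unflagged active port, $c$ is the padded message bit.
- In an inactive port, the word output by the rule is used in place of $v$.
- All other random choices use the private bits of the port. Boundedly many suffice, since the probabilities are dyadic.

The block reads the seed, the nodes $b$ of its own vertex, and the nodes $b$ and $v$ of its in-neighbors.

We write the computation of each party as a circuit of random bits, two-input gates and copying gates, and make every gate a node. These nodes and the relays are *party nodes*. Each has at most two parents and three neighbors, and is a function of data available to its party.

For each port, split the parties into $k$ groups of eight. The output shares of a group are added in a complete binary tree, and the roots are the carriers. We call the seven internal nodes of each tree *tree nodes*.

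Let $G$ be the resulting graph, with all ports of the same type. It is acyclic, as the following order shows:

1. the sources and the nodes $v$ of inactive ports, with their relays and copies;
2. for each active vertex in topological order, its block, its trees and the rest of its ports, with their relays and copies;
3. the blocks and trees of the inactive vertices, and the rest of their ports.

Every node has at most $k$ parents. The degrees and the numbers of states are bounded in terms of $k$. The nodes and their state spaces are public, and in type I so is the skeleton.

By the *values* of a port we mean $(C,a,u,v,b)$ without the sharings.

**Lemma 12.** *Up to negligible total variation distance, the values of the ports are independent, and each port follows the law of its status.*

*Proof.* Consider an ideal execution in which every block is told its true status and every inactive block is told its own word. By Lemma 10, the ideal and the real execution agree except with negligible probability.

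In the ideal execution, an inactive port uses only its own randomness. Now visit the active vertices in topological order. The pad of the current vertex has influenced no earlier port, and its message does not depend on this pad. Hence the signs $c$ at its unflagged ports are uniform and independent, given all nodes $b$ and all earlier ports. Each flagged port uses only its own $b$ and private randomness. The claim follows by induction. □

### 4.6 SIMULATING THE WINDOWS

A node set $Z$ *exposes* the value of each node $a,u,v,b$ that it contains. It exposes the string $C$ of a port if its tree nodes determine $C$. This requires at least one tree node from each of the $k$ groups of that port.

**Lemma 13.** *Let $|Z|\le k+2$. There is a public polynomial-time sampler that, given only the exposed values, draws $Z$ from its conditional distribution given the values of all ports.*

*Proof.* Condition on the values of all ports and on the seed. The sharings of the dealers, of the seed and of the block outputs are then independent and uniform. This is because the values do not depend on how the inputs of a block were shared.

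Let $\Pi$ be the set of parties that own a node of $Z$, and let $\Sigma$ consist of their shares in all these sharings. Given all sharings, the internal randomness of different blocks is independent. By Theorem 3, the party nodes of $Z$ can therefore be generated from $\Sigma$ by running the simulator for each block. It remains to generate $\Sigma$ jointly with the other nodes of $Z$.

Apart from exposed values, these consist of sums of shares, each sum taken within a single sharing. If a collection of such sums does not determine the shared bit, its distribution does not depend on that bit. Since $|\Pi|<w$, no seed bit is determined. For the same reason, the value of a dealer is determined only if the dealer lies in $Z$.

A string $C$ is determined only if, in every group, the available tree nodes and shares cover all eight leaves. The maximal ones among them then partition the leaves. If the tree nodes alone do not cover some group, its partition contains a single leaf and so has at least four parts. That would require at least $4+(k-1)>k+2$ nodes of $Z$. Thus $C$ is determined only if it is exposed.

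The sampler therefore sets all unexposed values and the seed to zero, draws all sharings, computes the non-party nodes, and runs the simulators. □

*Proof of Theorem 6.* Use ports of type I for the first statement and ports of type II for the second.

*The windows have a public sampler.* A relay is a function of its dealer. We may therefore omit from a window any relay whose dealer it contains. After this, every permitted window has at most $k+2$ nodes.

In type I, the neighborhoods of $a$, $u$, $v$ and $b$ expose $(C,a,u)$, $(a,u,v)$, $(b,u,v)$ and $(b,v)$, respectively. Any other neighborhood exposes at most one of $a,b,v$ and nothing else. In type II, a window of $k+1$ nodes that exposes the string $C$ of a port contains at most one of the nodes $a,b,v$ of that port.

In all cases, Lemma 11 shows that the values exposed in a port have the same distribution under both laws. So we may draw every port independently from the active law and apply Lemma 13. By Lemma 12, the result has negligible distance from the true window marginal. This procedure does not use the key.

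*The margins hold.* Call an arc *fixed* if it is not the arc between $u$ and $v$ in type I, or the arc $a\to v$ in type II. We enlarge the states by the following mutually independent components.

- The endpoints of each fixed arc receive a common uniform bit. So do $u$ and $v$ in type I.
- For each v-structure formed by two fixed arcs, the parents receive independent uniform bits and the child receives their sum.

These components are public, and $G$ contains their distribution. Conditional mutual information is additive over independent components. Hence all these arcs and v-structures have margin at least 1.

The remaining cases are the v-structures $(u,v,b)$ and $(a,u,v)$ in type I, and the arc $a\to v$ and the v-structure $(a,v,b)$ in type II. Let $S$ be a conditioning set with $|S|\le k$. Discarding the sharings of the two endpoints can only decrease their information. By Lemma 13, conditioning on $S$ is then equivalent to conditioning on the values that it exposes. By Lemma 12, values in other ports can be ignored, up to an error that is exponentially small in $d$.

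If $S$ contains the center of the v-structure, it has too few other nodes to expose $C$. If $S$ does expose $C$, it consists of tree nodes only. Thus every case appears in the second part of Lemma 11, and the margin is $\Omega(\delta)$. By adding polynomially many isolated uniform bits, we make it at least $2/n$.

The unfaithful parameters of a discrete Bayesian network have measure zero (Meek, 1995). We can therefore perturb the tables so that $p$ is strictly positive and $G$ is a perfect map of it. We choose the perturbation so small that it changes $p$ by at most $2^{-d}$ in total variation and keeps the margin above $1/n$. The network is now $(k,\Delta)$-regular, with $\Delta$ depending only on $k$, and $n$ is polynomial in $d$.

*The structure reveals the key.* Run a polynomial-time learner with the public sampler. It makes polynomially many queries, so its success probability changes negligibly. A port has a v-structure centered at $v$ exactly when it is active. The equivalence class thus identifies the active beacons, and hence $x^*$.

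Likewise, the Markov blanket of $b$ contains $u$ in type I, or $a$ in type II, exactly when the port is active. A learner for single targets can be applied to one port of each beacon. Repetition and majority voting then recover the whole key. Either learner contradicts Assumption 2. □

## 5 DISCUSSION

Propositions 4 and 5 and Theorem 6 separate two requirements on local learning. The neighborhoods suffice to determine a regular network. Under Assumption 2, finding it efficiently from independent local records requires larger windows, and one more node is enough. In this model the search for spouses cannot be replaced by a cleverer treatment of the neighbors, even if the neighbors are known without error. A different scoring criterion does not help either, since the learner already has the records from which any local score would be computed.

The result has limits. It concerns independent records, or marginals known to inverse polynomial accuracy. It does not exclude an algorithm that exploits correlations between the sampling errors of tables computed from a single data set. Our networks have bounded but large state spaces, and the case of binary variables remains open. The margin applies to arcs and v-structures, while other dependencies may be extremely weak. We do not know whether stronger margins make the assembly easy.

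Finally, we used NTRU because its key supplies a short proof of its own uniqueness. This is the only property of NTRU that the construction needs, and it enters through Lemma 7. It would be interesting to obtain certificates of the same kind from factoring or from learning with errors.
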